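# Untestable Beliefs Under Social Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the model of social learning in which each agent repeatedly averages her Bayesian posterior with her neighbors' beliefs. We ask what the society comes to believe about the states that no agent's signals can tell apart from the truth. We assume a strongly connected network, positive self-confidence, and priors that each give this set of states probability at least ε. The consensus is then a random weighted average of the agents' conditional priors, and we compare the weights with eigenvector centralities. Suppose first that signals are independent across agents and discriminate between only two classes of states. Then a group of centrality $v$ has expected weight at most $3/(\epsilon\sqrt{\log(1/v)})$, whatever the network and the likelihoods, and a weight of order $1/\log(1/v)$ can occur. In this case, for fixed ε, the largest weight vanishes in probability if and only if the largest centrality vanishes. With three classes of states, or with correlated signals, this criterion is false. All centralities can be arbitrarily small while one agent keeps an expected weight that is bounded away from zero, and close to one when ε is small.**

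## I. Introduction

People often hold views on two kinds of questions at once. Experience will eventually show whether a treatment works, but it may never show which of two explanations of its success is right. Opinion on the second question can only be inherited from what people believed at the outset. One would hope that a large society in which nobody is prominent inherits a broad average of its members' initial views, and that evidence on the first question does not change this.

We examine this hope in the model of Tahbaz-Salehi, Sandroni, and Jadbabaie [1]. In each period, every agent applies Bayes' rule to a private signal and averages the result with her neighbors' beliefs. Without assuming that the state is identified, [1] shows that agents in a strongly connected network come to assign a common probability to the true state. It does not say what that probability is. The common limit turns out to be a weighted average of the agents' priors, each conditioned on the set of states that are observationally equivalent to the truth. We call an agent's weight her *social power*. When signals are uninformative, the model is that of DeGroot [2], and social power is eigenvector centrality [3]. Our question is whether evidence about *other* states can give substantial power to an agent of negligible centrality.

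The answer depends on the evidence. Assume throughout that self-confidences are positive and that every agent gives the true class of states prior probability at least $\epsilon$. Our first theorem concerns signals that are independent across agents and discriminate between only two classes of states. In this case, small centrality implies small power, uniformly over all networks and all likelihoods. As a result, the criterion of Golub and Jackson [4] for the wisdom of a large society remains necessary and sufficient. However, the bound is logarithmic in the centrality, and an example shows that no polynomial bound holds.

Our second theorem shows that neither assumption on the signals can be removed. With three classes of states, or with correlated signals, there are societies in which every centrality is arbitrarily small and yet one agent's expected power is at least a positive constant depending only on $\epsilon$. This constant is $1-O(\epsilon)$, which is the best possible order. The agent in question observes nothing, and her prior on every testable question is the same as everyone else's.

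Later work on the model of [1] has mostly concerned the states that can be refuted. Molavi and Jadbabaie [5] and Jadbabaie *et al.* [6] prove that beliefs in such states vanish, and [5] notes that consensus is reached even without identification. Kayaalp *et al.* [7] characterize the rate at which these beliefs decay, and Salami, Ying, and Sayed [8] study one-way influence in weakly connected networks. For log-linear rules [9], Kayaalp and Sayed [10] relate an agent's causal influence to her centrality. Our question does not arise for those rules, because signals cancel from the ratio of the beliefs in two equivalent states. It arises here because linear pooling does not commute with Bayes' rule [11].

A second literature extends the analysis of [4], for instance to finite horizons [12] and to nonlinear aggregation of initial opinions [13]. In these models no new evidence arrives. Influence is also known to depart from centrality when some agents start without an opinion [14], and in coordination games with heterogeneous priors [15]. The mechanism in our examples resembles gene surfing, in which a neutral allele spreads because it sits where a population is growing [16]. We know of no earlier upper bound on social power in the model of [1] that vanishes with centrality, nor of an example showing that such a bound can fail.

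The paper proceeds as follows. Section II recalls the model, and Section III defines social power and wisdom. Section IV treats independent signals about a binary question. Section V constructs societies in which a peripheral agent is powerful. Section VI contains closing remarks.

## II. The Model

### A. Agents and Signals

There are $n\ge2$ agents and a finite set of states $\Theta$, of which $\theta^*$ is the true one. In each period $t\geq1$, agent $i$ observes a signal $s^i_t$ from a finite set. Given the state $\theta$, signal profiles are i.i.d. over time, with a strictly positive likelihood $\ell(\cdot|\theta)$ whose $i$th marginal is $\ell_i(\cdot|\theta)$. Probabilities $\mathbb P$ and expectations $\mathbb E$ are taken under $\theta^*$. We call the signals *independent* if $\ell(\cdot|\theta^*)$ is the product of its marginals.

Two states are *equivalent* if they have the same marginal likelihood for every agent. Let $\bar\Theta$ be the class of $\theta^*$. The society is *binary* if there are at most two classes. For example, the state may consist of a yes-or-no question on which signals bear, together with any number of questions on which they do not.

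### B. The Network

Agent $i$ puts weight $a_{ij}\ge0$ on agent $j$, and $A=[a_{ij}]$ is a stochastic matrix. We assume that the network is strongly connected, meaning that $A$ is irreducible, and that every self-confidence $a_{ii}$ is positive. The vector of *centralities* is the probability vector $v$ with $v'A=v'$. We write $\bar v=\max_iv_i$, and $v(B)=\sum_{i\in B}v_i$ for a group $B$. The same notation for sums applies to other vectors.

### C. Belief Updates

As in [1], beliefs evolve according to

$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta),\tag{1}$$

where $m_{i,t}(\cdot)=\sum_\theta\mu_{i,t}(\theta)\ell_i(\cdot|\theta)$. Define

$$p_{i,t}=\mu_{i,t}(\bar\Theta),\qquad x_{i,t}=\mu_{i,t}(\,\cdot\,|\bar\Theta).$$

We assume that $p_{i,0}\ge\epsilon$ for all $i$, where $\epsilon\in(0,1)$. Some such assumption is needed to make our question nontrivial. If only one agent considers $\bar\Theta$ possible, then all beliefs within $\bar\Theta$ descend from hers.

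We use one earlier result ([5, Theorem 6]; see also [6]). If the network is strongly connected, self-confidences are positive, and some agent has a positive prior on $\theta^*$, then almost surely $\mu_{i,t}(\theta)\to0$ for all $i$ and all $\theta\notin\bar\Theta$. Merging $\bar\Theta$ into a single state preserves (1). Hence, under our assumptions,

$$p_{i,t}\to1\quad\text{almost surely, for all }i.\tag{2}$$

## III. Social Power and Wisdom

We begin by identifying the form of the consensus.

*Lemma 1:* There is a random probability vector $w$ such that, almost surely,

$$\mu_{j,t}\to\sum_i w_i\,x_{i,0}\qquad\text{for all }j.$$

The vector $w$ does not depend on the conditional priors $x_{i,0}$, and $\mathbb Ew_i\ge\epsilon v_i$ for all $i$.

*Proof:* Let $A_t$ be the matrix $A$ with each $a_{ii}$ multiplied by $\ell_i(s^i_{t+1}|\theta^*)/m_{i,t}(s^i_{t+1})$. By (1), $\mu_{t+1}(\theta)=A_t\mu_t(\theta)$ for $\theta\in\bar\Theta$, and so $p_{t+1}=A_tp_t$. Therefore

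$$x_{t+1}(\theta)=Q_tx_t(\theta),\qquad Q_t=\operatorname{diag}(p_{t+1})^{-1}A_t\operatorname{diag}(p_t).$$

The matrices $Q_t$ are stochastic and do not depend on the conditional priors. By (2), $Q_t\to A$. Since $A^n$ is entrywise positive, all sufficiently late products of $n$ consecutive matrices $Q_t$ have entries bounded below by a positive constant. The intervals spanned by the entries of a given column of $Q_t\cdots Q_0$ are thus nested and shrink to a point. This gives $Q_t\cdots Q_0\to\mathbf 1w'$.

Next, let $u_0$ have $i$th entry $p_{i,0}$ and all other entries zero, and put $u_{t+1}=A_tu_t$. Then $0\le u_t\le p_t$ and $v'u_t\to w_i$. By Jensen's inequality, the factors multiplying the diagonal of $A$ have conditional expectation at least one. So, as in [1, Lemma 1], $v'u_t$ is a bounded submartingale, and $\mathbb Ew_i\ge\mathbb E\,v'u_t\ge v_ip_{i,0}$. ■

*Definition 1:* The *social power* of agent $i$ is $w_i$.

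*Definition 2:* A sequence of societies is *wise* if $\max_iw_i\to0$ in probability or, equivalently, if $\mathbb E\sum_iw_i^2\to0$.

To interpret this definition, fix $\theta\in\bar\Theta$. Suppose that the numbers $x_{i,0}(\theta)$ are i.i.d. with variance $\sigma^2>0$, independently of the signals. The mean squared distance between the consensus on $\theta$ and their common mean is then $\sigma^2\,\mathbb E\sum_iw_i^2$. Wisdom therefore says that the idiosyncrasies of the priors wash out. When signals are uninformative, $w=v$, and wisdom is the condition $\bar v\to0$ of [4].

*Remark 1:* In our examples, $\bar\Theta=\{\theta^*,\theta^\circ\}$ and we bound the power of an agent labeled $0$. By Lemma 1, we may suppose that her conditional prior is concentrated on $\theta^\circ$ and that all others are concentrated on $\theta^*$. The proof of the lemma then gives, for every $T$,

$$\mathbb Ew_0\ge\mathbb E\,v'\mu_T(\theta^\circ),\qquad \mathbb Ew_0\ge\mathbb E\min_ix_{i,T}(\theta^\circ).\tag{3}$$

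It is convenient to evaluate the right-hand sides in strongly connected societies where some likelihoods or self-confidences are zero. To restore the assumptions of Section II, replace $A$ by $(1-\delta)A+\delta I$, and independently replace each signal by a uniformly distributed one with probability $\delta$. This preserves $v$, the equivalence classes, and independence. As $\delta\to0$, the right-hand sides of (3) converge to their unperturbed values. Indeed, there are finitely many histories of length $T$, and on those of positive unperturbed probability the denominators in (1) are positive.

## IV. Wisdom Under Independent Signals on a Binary Question

In this section we bound social power in terms of centrality. The main step is a monotonicity property: when one agent becomes more confident in $\bar\Theta$, the expected power of every other agent weakly falls. This is the analogue of gross substitutability in demand theory [17]. We propagate it backward in time together with an inequality for a special function, in the spirit of Burkholder's method [18]. Two lemmas prepare the theorem.

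For $L>0$, let $C=2+\sqrt{L/2}$ and define

$$D(h,y)=Cy-\log y-\log h,\qquad h\in[e^{-L},1],\quad y\ge1 .$$

This function is positive and increasing in $y$. Moreover, $pD(h,1/p)=C+p\log(p/h)$ is jointly convex in $(h,p)$. Finally, $1/D$ is convex in $y$, because

$$y^2\left(2D_y^2-DD_{yy}\right)\ge2(Cy-1)^2-Cy-L\ge2(C-1)^2-C-L>0 .$$

Consider a map $k:(0,1]^d\to\mathbb R_+^d$ and a probability vector $\nu\in\mathbb R^d$. Write

$$\pi_j(p)=p_jk_j(p),\qquad R(p)=\sum_jk_j(p).$$

In the application, $\pi_j(p)$ is the expected power of coordinate $j$ over a finite horizon, and $\nu_j$ is its centrality. We call the pair $(k,\nu)$ *regular* if:

1. $\sum_j\pi_j(p)=1$ for all $p$;
2. every $k_j$ is nonincreasing in every coordinate of $p$;
3. $\sum_j\pi_j(p)D(h_j,1/p_j)\ge D(\nu'h,1)$ for all $p$, all $L>0$, and all $h\in[e^{-L},1]^d$.

The first lemma shows that regularity survives both operations in (1).

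*Lemma 2:*

(a) The pair given by $k(p)=\nu/(\nu'p)$ is regular.

(b) If $(k,\nu)$ is regular and $P$ is a possibly rectangular stochastic matrix with $d$ rows, then $\tilde k(p)=P'k(Pp)$ and $\tilde\nu=P'\nu$ form a regular pair.

(c) Let $(k,\nu)$ be regular, let $l$ be a coordinate, and let $\lambda>0$ be a random variable with finitely many values and mean one. Put $y=1/p_l$ and $Y=1+\lambda(y-1)$, and let $\hat p$ be $p$ with $p_l$ replaced by $1/Y$. Define $\tilde k$ by $p_j\tilde k_j(p)=\mathbb E\,\pi_j(\hat p)$. Then $(\tilde k,\nu)$ is regular.

*Proof:* In (a) and (b), properties 1 and 2 are immediate. Let $\Gamma(h,p)=pD(h,1/p)$, which is convex. In (a), the left-hand side of property 3 is

$$\frac{\sum_j\nu_j\Gamma(h_j,p_j)}{\nu'p}\ge D\!\left(\nu'h,\frac1{\nu'p}\right)\ge D(\nu'h,1).$$

In (b), it is

$$\sum_ik_i(Pp)\sum_jP_{ij}\Gamma(h_j,p_j)\ge\sum_ik_i(Pp)\,\Gamma\big((Ph)_i,(Pp)_i\big)\ge D(\nu'Ph,1).$$

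We turn to (c), where property 1 is again immediate. Fix the coordinates other than $l$, and regard each $\pi_j$ as a function of the reciprocal $z$ of the $l$th coordinate. Write $f(z)=\pi_l(z)$. By property 2, $\pi_j(z)$ is nondecreasing for $j\ne l$. Together with properties 1 and 2, this shows that

$$f(z)\text{ is nonincreasing and }zf(z)\text{ is nondecreasing.}\tag{4}$$

For $j\neq l$, the function $\tilde k_j(p)=\mathbb Ek_j(\hat p)$ is nonincreasing in every coordinate. The function $\tilde k_l(p)=y\,\mathbb Ef(Y)$ is nonincreasing in the coordinates other than $l$. For property 2, it remains to show that it is nondecreasing in $y$.

Let $y_1<y_2$, and let $Y_1,Y_2$ be the corresponding values of $Y$. Both $f(Y_1)$ and $Y_1/Y_2$ are nonincreasing functions of $\lambda$, and the latter is convex. By (4), Chebyshev's association inequality, and Jensen's inequality,

$$\mathbb Ef(Y_2)\ge\mathbb E\Big[f(Y_1)\frac{Y_1}{Y_2}\Big]\ge\mathbb Ef(Y_1)\;\mathbb E\frac{Y_1}{Y_2}\ge\frac{y_1}{y_2}\,\mathbb Ef(Y_1).$$

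This proves property 2.

For property 3, define

$$G(z)=\Big(D(\nu'h,1)-\sum_{j\ne l}\pi_j(z)D(h_j,1/p_j)\Big)_+ .$$

Since $D>0$, the function $G$ is nonincreasing. Property 3 for $k$ gives $f(z)\ge G(z)/D(h_l,z)$. The function $1/D(h_l,\cdot)$ is nonincreasing and convex, and $\mathbb EY=y$. The same two inequalities therefore give

$$\mathbb Ef(Y)\ge\mathbb EG(Y)\;\mathbb E\frac1{D(h_l,Y)}\ge\frac{\mathbb EG(Y)}{D(h_l,y)}.$$

Multiplying by $D(h_l,y)$ and dropping the positive part in $G$ yields property 3 for $\tilde k$. ■

The second lemma turns regularity into a bound.

*Lemma 3:* If $(k,\nu)$ is regular, $L>0$, and $\nu(B)\le e^{-L}$, then

$$\sum_{j\in B}\pi_j(p)\le\frac{3R(p)}{\sqrt L}.$$

*Proof:* Since $R\ge1$, we may assume that $L\ge1$. Take $h_j=1$ on $B$ and $h_j=e^{-L}$ elsewhere, so that $\nu'h\le2e^{-L}$. Property 3 implies

$$CR(p)+L\Big(1-\sum_{j\in B}\pi_j(p)\Big)\ge C+L-\log2 .$$

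The claim follows because $\log 2\le C\le3\sqrt L$. ■

We can now state our first main result.

*Theorem 1:* Under the assumptions of Section II, suppose that the society is binary and that signals are independent. Then every nonempty proper group $B$ satisfies

$$\epsilon\,v(B)\le\mathbb E\,w(B)\le\frac{3}{\epsilon\sqrt{\log(1/v(B))}}.\tag{5}$$

Moreover,

$$\epsilon^2\bar v^2\le\mathbb E\sum_iw_i^2\le\frac{10}{\epsilon\,(\log(1/\bar v))^{1/4}}.\tag{6}$$

In particular, for fixed $\epsilon$, a sequence of such societies is wise if and only if $\bar v\to0$.

The bounds do not involve the size of the society, the mixing time of the network, or the strength of the signals. All of these may vary along the sequence. The two hypotheses on the signals are what make Lemma 2(c) applicable. A binary question reduces Bayes' rule to a map of one real variable, and independence lets us reveal the signals one at a time. Section V shows that both are needed.

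Before the proof, we show that the upper bound in (5) cannot be polynomial in $v(B)$.

*Example 1:* For every $M\ge4$, there is a binary society of $M+2$ agents with independent signals in which

$$v_0\le2^{-M}\qquad\text{and}\qquad\mathbb Ew_0\ge c/M,$$

where $c>0$ depends only on $\epsilon$.

Let $\Theta=\{\theta^*,\theta^\circ,\theta_1\}$ and $p_{i,0}=\epsilon$ for all $i$, with the conventions of Remark 1. Write $x_{i,t}$ for $x_{i,t}(\theta^\circ)$. Let $\kappa=1/(MN)$, where $N$ is a large integer. The agents are $0,1,\dots,M$ and a hub $g$.

- Agent $0$ puts weight $1-\kappa$ on herself and $\kappa$ on $g$.
- Agent $j\in\{1,\dots,M\}$ puts weight $1/3$ on each of $j$, $j-1$, and $g$.
- The hub puts weight $1-\kappa$ on herself and $\kappa$ on $M$.

The equations $v'A=v'$ give $v_0=2^{-M}v_g$. In every period, agents $0,\dots,M$ are told whether the state is $\theta_1$. The hub hears an alarm with probability $\kappa$ in state $\theta_1$, and with probability $\kappa/M$ in the other states.

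With probability at least $1/(2M)$, the first $(M+2)N$ periods contain exactly one alarm, and it occurs at a time $t_0\le MN$. We work on this event.

In a period without an alarm, $1-p_{g,t+1}\ge(1-\kappa)^2(1-p_{g,t})$. Hence $1-p_{g,t_0-1}\ge(1-\epsilon)/16$. The alarm has likelihood ratio $M$, and afterwards $p_{g,t}$ rises by at most $2\kappa$ per period. With $b=21/(1-\epsilon)$, it follows that

$$p_{g,t}\le b/M\qquad\text{for }t_0\le t\le t_0+2N .$$

On the same interval, $x_{0,t}\ge(1-\kappa)^t\ge1/16$ and $p_{j,t}\ge1/3$ for $0\le j\le M$. For $1\le j\le M$, equation (1) gives

$$x_{j,t+1}\ge\frac{x_{j,t}+p_{j-1,t}\,x_{j-1,t}}{1+p_{j-1,t}+b/M}.$$

The shortfalls $\Delta_{j,t}=\big(\tfrac1{16}(1+3b/M)^{-j}-x_{j,t}\big)_+$ therefore satisfy

$$\Delta_{0,t}=0,\qquad\Delta_{j,t+1}\le\tfrac34\Delta_{j,t}+\Delta_{j-1,t}.$$

They decay at a rate that does not depend on $N$. So, for large $N$, we have $x_{j,t}\ge c_1:=e^{-3b}/32$ for all $0\le j\le M$ and $t_0+N\le t\le t_0+2N$.

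During these last $N$ periods, $\mu_{g,t+1}(\theta^\circ)\ge(1-\kappa)\mu_{g,t}(\theta^\circ)+\kappa c_1/3$. At their end, $\mu_{g,t}(\theta^\circ)\ge c_1/(4M)$, and so $\min_ix_{i,t}\ge c_1/(4b)$. This minimum never decreases. The second bound in (3), with $T=(M+2)N$, now proves the claim for any $c<c_1/(8b)$.

In this example, a false alarm briefly removes almost all of the hub's belief in $\bar\Theta$. That belief is rebuilt through a chain of informed agents, and it comes back carrying the untestable opinion of the agent at the far end of the chain.

*Proof of Theorem 1:* The lower bounds follow from Lemma 1. For the upper bounds, fix a horizon $T$ and divide each period into the following steps.

- Make two copies of the vector of beliefs.
- For $l=1,\dots,n$ in turn, apply Bayes' rule to the first copy of agent $l$'s belief.
- Form the averages in (1).

The first and last steps multiply by stochastic matrices. Since the society is binary, each Bayesian step changes $p$ as in Lemma 2(c), with $\lambda$ the likelihood ratio of the other class against $\bar\Theta$ (and $\lambda=1$ if there is no other class). This ratio has mean one and is independent of all signals revealed before it.

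Attach to the final stage the pair of Lemma 2(a), with $\nu=v$. Working backward with Lemma 2(b) and (c), attach a regular pair to every earlier stage. Between periods, $\nu=v$. Within a period, the entries of $\nu$ are $v_ia_{ii}$ and $v_i(1-a_{ii})$. Thus no entry ever exceeds $\bar v$.

Fix $\xi\in[0,1]^n$, and carry along a vector $x$ that starts at $\xi$. A Bayesian step leaves $x$ unchanged. A step with matrix $P$ multiplies both $p$ and $(p_jx_j)_j$ by $P$. Over a full period, $x$ is thereby multiplied by $Q_t$.

Let $V_r$ and $R_r$ be the values of $\sum_j\pi_j(p)x_j$ and $R(p)$ at stage $r$. Neither changes in a matrix step, and the definition in Lemma 2(c) makes $V_r$ a martingale. Its final value is a weighted average of the entries of $Q_{T-1}\cdots Q_0\xi$, so it converges almost surely to $w'\xi$ as $T\to\infty$. Also, $R_0\le1/\epsilon$ by property 1.

Take $\xi$ to be the indicator of $B$. Lemma 3 bounds $V_0$ by the right-hand side of (5), and bounded convergence proves (5).

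To prove (6), let $\xi$ be arbitrary and put $L=\log(1/\bar v)$. We may assume that $L\geq 1$. Consider a Bayesian step from stage $r$ to stage $r+1$, condition on the past, and use the notation of Lemma 2(c). If $Y'$ is an independent copy of $Y$, then

$$R_r-\mathbb ER_{r+1}=\mathbb E\big[f(Y)(y-Y)\big]=\tfrac12\,\mathbb E\big[\,|f(Y)-f(Y')|\,|Y-Y'|\,\big].\tag{7}$$

In particular, $R_r$ is a nonnegative supermartingale.

As $Y$ increases, $\pi$ loses mass at $l$ and weakly gains mass at every other coordinate. Since the entries of $x$ lie in $[0,1]$, the values of $V_{r+1}$ at $Y$ and $Y'$ differ by at most $|f(Y)-f(Y')|$. By (4), this is at most $f(1)|Y-Y'|$.

The number $f(1)$ equals the stage-$r$ function $\pi_l$ evaluated after raising $p_l$ to one. Lemma 3 and the monotonicity of $R$ thus give $f(1)\le3R_r/\sqrt L$. Combining these facts with (7), we obtain, conditionally on the past,

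$$\operatorname{Var}(V_{r+1})\le\tfrac12\,\mathbb E|f(Y)-f(Y')|^2\le\frac{3R_r}{\sqrt L}\,\big(R_r-\mathbb ER_{r+1}\big).\tag{8}$$

Now stop at the first stage at which $R_r>K$. By (8), the variance accumulated up to that stage is at most $3K/(\epsilon\sqrt L)$. The probability of stopping is at most $1/(\epsilon K)$, and the conditional variance remaining afterwards is at most $1/4$. Choosing $K=L^{1/4}/\sqrt{12}$ and letting $T\to\infty$ gives

$$\operatorname{Var}(w'\xi)\le\frac{\sqrt3}{\epsilon L^{1/4}}.$$

The entries of $w-\mathbb Ew$ sum to zero. Hence the average of the left-hand side over $\xi\in\{0,1\}^n$ is $\frac14\sum_i\operatorname{Var}(w_i)$. Using (5) for single agents, we conclude that

$$\mathbb E\sum_iw_i^2\le\max_i\mathbb Ew_i+\frac{4\sqrt3}{\epsilon L^{1/4}}\le\frac{10}{\epsilon L^{1/4}}.\qquad■$$

## V. Failure of Wisdom: Power Without Centrality

The false alarm in Example 1 is rare, and Theorem 1 limits how much a network can profit from such events. We now show that a third class of states, or a shared signal, removes this limit. Either one lets the network detect which of its parts have heard false alarms and pass on the opinions formed there.

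*Theorem 2:* There is a constant $C_0$, and for every $\epsilon\in(0,1)$ a number $\beta(\epsilon)>0$ with $\beta(\epsilon)\ge1-C_0\epsilon$, such that the following holds. For every $\eta>0$, there is a society satisfying the assumptions of Section II in which

$$\bar v\le\eta\qquad\text{and}\qquad\mathbb Ew_0\ge\beta(\epsilon).$$

All agents have the same prior over the equivalence classes, with $p_{i,0}=\epsilon$, and the signals of agent $0$ are uninformative. The society can be chosen to be of either of the following types:

(a) signals are independent, and there are three classes of states;

(b) the society is binary, and signals may be correlated.

Such societies, with $\eta\to0$, form a sequence that is not wise. Lemma 1 gives $\mathbb Ew_0\le1-\epsilon(1-v_0)$ in every society, so the bound $1-C_0\epsilon$ is optimal up to the constant.

We take $\Theta=\{\theta^*,\theta^\circ,\theta_1,\theta_2\}$ in case (a), and omit $\theta_2$ in case (b). Let $\phi$ put mass $\epsilon$ on $\theta^*$ and divide the rest equally among the states outside $\bar\Theta=\{\theta^*,\theta^\circ\}$. Let $\phi^\circ$ be the same belief with the mass of $\theta^*$ moved to $\theta^\circ$. We first describe idealized circuits that process beliefs once, then show that societies can simulate them, and finally build the circuits that we need.

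### A. Circuits

Let $\Lambda=1000$ and $\alpha=1/(4(\Lambda-1))$. Take a Poisson process of rate $\alpha$ on $(-\infty,0]$. For $c\in[0,1]$, consider the process in $[0,1]$ that follows

$$\dot z=c-z+\tfrac14z(1-z)\tag{9}$$

between the Poisson points, and jumps from $z$ to $J(z)=z/(z+\Lambda(1-z))$ at each of them.

The flow contracts distances at rate at least $3/4$, and $J$ is $\Lambda$-Lipschitz. Two solutions started at time $-K$ therefore differ at time $0$ by at most $e^{-3K/4}\Lambda^{N_K}$, where $N_K$ is the number of points in $[-K,0]$. This bound has mean $e^{-K/2}$ and tends to zero almost surely. Hence, as $K\to\infty$, the value at time $0$ converges, uniformly in $c$ and in the starting point, to a continuous random function $\zeta(c)$.

Let $\sigma$ be the time since the last point. The right-hand side of (9) lies between $c-z$ and $c-\frac34z$, and jumps go downward. Considering solutions started at zero, we get

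$$c(1-e^{-\sigma})\le\zeta(c)\le\tfrac43c.\tag{10}$$

If $c\le9/16$, the value just before the last jump is at most $\frac43c\le\frac34$, and the value just after it is at most $16c/(3\Lambda)$. Thus

$$\zeta(c)\le c\,(0.006+\sigma)\qquad\text{for }c\le9/16.\tag{11}$$

If $c<1$, solutions started at zero stay below a constant less than one, so each jump shrinks $z$ by at least a fixed factor. Many points may fall in a short final interval, and hence

$$\mathbb P(\zeta(c)\le\delta)>0\qquad\text{for all }c<1\text{ and }\delta>0.\tag{12}$$

A *circuit* consists of two input nodes, with values $\phi$ and $\phi^\circ$, followed by a finite list of gates. Each gate receives a fixed convex combination $\rho$ of the values of earlier nodes. There are three kinds.

- An *averaging gate* returns $\rho$.
- A *filter* $\mathrm{fil}_b$ returns $\rho$ conditioned on $\{\theta\ne\theta_b\}$.
- An *alarm gate* $\mathrm{al}_b$ keeps the conditional distribution of $\rho$ on $\{\theta\neq\theta_b\}$, and changes the mass of this set from $c$ to $\zeta(c)$.

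Alarm gates use independent Poisson processes, with one exception. Two consecutive gates $\mathrm{al}_1$, neither feeding the other, may be declared *twins*, in which case they share one process. By (10), all values give positive mass to $\bar\Theta$ almost surely.

The *exposure* of the input $\phi^\circ$ is one, and that of the input $\phi$ is zero. The exposure of a gate is the convex combination of exposures that corresponds to its input $\rho$. It is the weight that the gate would give to $\phi^\circ$ if all gates only averaged.

*Lemma 4:* Suppose that the last gate of a circuit has value $X$ and exposure $h\in(0,1)$, and that for each $\theta_b$ it is, or depends on, a filter $\mathrm{fil}_b$. Then there is a society satisfying the assumptions of Section II in which

$$\bar v\le\sqrt h\qquad\text{and}\qquad\mathbb Ew_0\ge\mathbb EX(\theta^\circ)-4\sqrt h .$$

Agent $0$ has prior $\phi^\circ$ and uninformative signals, and all other agents have prior $\phi$. If the circuit has no twins, signals are independent.

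*Proof:* Delete the gates on which the last gate does not depend. Number the others in order by levels $g=1,\dots,\bar g$, with twins sharing a level. For a large integer $N$, put $\kappa_g=N^{g-\bar g-1}$. A gate at level $g$ becomes an agent with self-confidence $1-\kappa_g$, who divides the weight $\kappa_g$ among her inputs in the prescribed proportions. Her signals are as follows.

- For an averaging gate, she observes nothing.
- For $\mathrm{fil}_b$, she is told whether the state is $\theta_b$.
- For $\mathrm{al}_b$, she hears an alarm with probability $\kappa_g\alpha\Lambda$ in state $\theta_b$, and $\kappa_g\alpha$ in the other states.

Twins hear the same alarms, and signals are otherwise independent. The filters ensure that the classes are $\bar\Theta$ and the singletons $\{\theta_b\}$.

*Step 1: frozen inputs.* Hold the two inputs fixed at $\phi$ and $\phi^\circ$. We prove the following two statements by induction on $g$, for $N\to\infty$ and any times $t_N$ with $\kappa_1t_N\to\infty$.

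(i) The beliefs at time $t_N$ of the levels up to $g$ converge jointly in distribution to their values in the circuit.

(ii) Their oscillation over any $o(1/\kappa_g)$ periods following $t_N$ tends to zero in probability.

Write $\kappa=\kappa_g$, fix $K$, and consider the window of $\lceil K/\kappa\rceil$ periods ending at $t_N$. Apply the induction hypothesis at the start of this window. The earlier levels converge in distribution and are asymptotically constant on the window. They are also independent of the signals at level $g$. By Skorokhod's representation theorem, we may condition on them and assume that the input $\rho_t$ of a gate at level $g$ converges, uniformly on the window, to a belief $\rho$ with $\rho(\bar\Theta)>0$.

An averaging gate ends the window within $e^{-K}+o(1)$ of $\rho$ in total variation. For the other gates, let $z_t$, $c_t$, and $c$ be the masses of $\{\theta\ne\theta_b\}$ under the agent's belief, under $\rho_t$, and under $\rho$. Her signal does not affect her conditional belief on this set. In each period, that conditional belief moves toward the one of $\rho_t$ by the fraction $\kappa c_t/z_{t+1}\ge\kappa c_t$. It therefore ends the window within $e^{-cK}+o(1)$ of the conditional belief of $\rho$.

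It remains to follow $z_t$. For a filter, $z_t\ge1-\kappa$. For an alarm gate, (1) gives

$$z_{t+1}=\begin{cases}z_t+\kappa\big(c_t-z_t+\tfrac14z_t(1-z_t)\big)+O(\kappa^2)&\text{without an alarm,}\\ J(z_t)+O(\kappa)&\text{with an alarm.}\end{cases}$$

After time is rescaled by $\kappa$, the alarm times converge to a Poisson process of rate $\alpha$, which is common to twins. Between alarms, the recursion is an Euler scheme for (9). So, whatever the value at the start of the window, we can couple $z_{t_N}$ with $\zeta(c)$ so that their expected distance is at most $e^{-K/2}+o(1)$. Letting $K\to\infty$ proves (i).

For (ii), the probability of an alarm at level $g$ in $o(1/\kappa)$ periods tends to zero. Without one, $z_t$ moves by $O(\kappa)$ per period, and the conditional belief moves by at most $\kappa/z_{t+1}$. By (i), the sequence $1/z_{t_N}$ is tight. An averaging gate moves by at most $\kappa$ per period, and the earlier levels are covered by the induction hypothesis. This proves (ii).

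By (i), we can fix $N$ so that the last gate's expected belief in $\theta^\circ$ is at least $\mathbb EX(\theta^\circ)-\sqrt h$ at all times $t\ge N^{\bar g+1}$.

*Step 2: closing the network.* Add a line of agents $i_1,\dots,i_T$ who observe nothing. Agent $i_1$ puts all her weight on the last gate, and $i_{j+1}$ puts all her weight on $i_j$. Agent $i_T$ takes the place of the input $\phi$. Agent $0$ takes the place of the input $\phi^\circ$. She puts weight $\gamma=\sqrt h/T$ on $i_T$ and the rest on herself. The resulting network is strongly connected.

To compute $v$, follow the Markov chain with transition matrix $A$ from $i_T$ until it returns. It visits each agent of the line once. It then spends a time among the gates whose mean $\vartheta$ does not depend on $T$. With probability $h$, it next visits agent $0$ and stays for a mean time $1/\gamma$. Put $W=T(1+\sqrt h)+\vartheta$. Each agent of the line then has centrality $1/W$, the gates have total centrality $\vartheta/W$, and $v_0=T\sqrt h/W$. Hence $\bar v\le\sqrt h$ for large $T$.

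For $t\le T$, agent $i_T$ holds the belief $\phi$, and agent $0$ holds

$$(1-\gamma)^t\phi^\circ+\big(1-(1-\gamma)^t\big)\phi .$$

Up to time $T$, the gates' beliefs over the classes are therefore exactly those of Step 1. Given these, (1) is linear in the beliefs in $\theta^\circ$, with nonnegative coefficients. Those beliefs are thus at least $(1-\gamma)^T\ge1-\sqrt h$ times their values in Step 1.

At time $T$, the line holds the beliefs that the last gate held at times $0,\dots,T-1$. Consequently,

$$\liminf_{T\to\infty}\mathbb E\,v'\mu_T(\theta^\circ)\ge\frac{1-\sqrt h}{1+\sqrt h}\Big(\mathbb EX(\theta^\circ)-\sqrt h\Big)\ge\mathbb EX(\theta^\circ)-3\sqrt h .$$

Choose $T$ large and apply Remark 1. ■

### B. Detecting False Alarms

Call a belief $F$ *admissible* if $F(\theta^\circ)=0$, if $p:=F(\theta^*)>0$, and if, in case (a), $F(\theta_1)$ and $F(\theta_2)$ are at most $1/2$. The belief $\phi$ is admissible. For any belief $\mu$, write $e(\mu)=\mu(\theta^*|\bar\Theta)$.

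Take an admissible node $F$ of exposure zero and a node $U$ supported on $\bar\Theta$. We attach to them a *block* with two outputs, $F^+$ and $H$. In case (a), let $G_b=\mathrm{al}_b(F)$ for $b=1,2$, and put

$$F^+=\tfrac12\mathrm{fil}_2(G_1)+\tfrac12\mathrm{fil}_1(G_2),\qquad H=\tfrac12\mathrm{fil}_2\Big(\frac{U+G_1}2\Big)+\tfrac12\mathrm{fil}_1\Big(\frac{U+G_2}2\Big).$$

In case (b), use the twins

$$F^+=\mathrm{al}_1(F),\qquad H=\mathrm{al}_1\Big(\frac{U+F}2\Big).$$

In both cases $F^+$ is admissible and has exposure zero, while $H$ has half the exposure of $U$. The numbers $p^+=F^+(\theta^*)$ and $\tau=H(\bar\Theta)$ depend only on $F$ and on the block's Poisson processes. The next lemma says that a low value of $\tau$ certifies that $p$ has fallen.

*Lemma 5:* In each case there are constants $0<\tau_0<\tau_1$ and $q_0>0$ such that, for every admissible $F$ with $p\le1/16$ and every $U$:

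1. $e(H)\le e(U)+2p$ and $p^+\le6p$;
2. if $\tau\le\tau_1$, then $p^+\le2p/3$;
3. $\mathbb P(\tau\le\tau_0)\ge q_0$.

*Proof:* In case (a), the numbers $c_b=1-F(\theta_b)$ lie in $[1/2,9/16]$. Put $z_b=1-G_b(\theta_b)$, which is at most $3/4$ by (10). Put also

$$y_b=G_b(\theta^*)=pz_b/c_b\le2pz_b,\qquad Z=z_1+z_2 .$$

The number $e(H)$ is an average of the two numbers $(e(U)+y_b)/(1+y_b)$, so it is at most $e(U)+2p$. Direct computation gives

$$p^+=\frac12\sum_b\frac{y_b}{y_b+1-z_b}\le4pZ\le6p,\qquad\tau=\frac12+\frac14\sum_b\frac{y_b+z_b}{2+y_b-z_b}.$$

Since $0\le y_b\le z_b\le3/4$, we have $Z/8\le\tau-\frac12\le Z/2$. Take $\tau_1=\frac12+\frac1{64}$ and $\tau_0=\frac12+\frac1{128}$. If $\tau\le\tau_1$, then $Z\le1/8$ and $p^+\le p/2$. If both alarm gates have $\sigma\le0.006$, then (11) gives $Z<1/64$, and so $\tau\le\tau_0$. The probability of this event is a positive constant.

In case (b), $p^+=\zeta(p)$ and $\tau=\zeta((1+p)/2)$, with the same function $\zeta$. Also, $e(H)=(e(U)+p)/(1+p)$. The first claim follows from (10). Take $\tau_1=1/6$ and $\tau_0=1/8$. If $\tau\le1/6$, then (10) forces $\sigma\le1/2$, and (11) gives $p^+\le0.506\,p$. If $\sigma\le1/5$, then (11) gives $\tau\le1/8$. ■

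### C. Amplification

*Proof of Theorem 2:* Choose an integer $M\geq1$ so large that

$$\gamma_0:=\tfrac13q_0(1+\tau_0)^{-M}-5(1+\tau_1)^{-M}>0,$$

and put $\psi=(1+\tau)^{-M}$. By Lemma 5,

$$\mathbb E\big[\psi\,(p-p^+)\big]\ge\gamma_0\,p\qquad\text{whenever }p\le1/16.\tag{13}$$

Let $\mathrm{fil}$ denote the filters for all states outside $\bar\Theta$, applied in succession. For an admissible node $F$ of exposure zero, we define circuits $X_r(F)$ recursively, each with output supported on $\bar\Theta$. Let $X_0(F)=\mathrm{fil}(\phi^\circ)$. To build $X_{r+1}(F)$, take the following steps, using new gates in each.

1. Build $U=X_r(F)$.
2. Attach a block to $F$ and $U$, obtaining $F^+$ and $H$.
3. Build $U_0=X_r(F^+)$.
4. Put $U_{j+1}=\mathrm{fil}\big(\frac12U_j+\frac12H\big)$ for $0\le j<M$, and return $U_M$.

The exposure $h_r$ of the output does not depend on $F$. It satisfies $h_0=1$ and

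$$h_{r+1}=2^{-M}h_r+(1-2^{-M})\,h_r/2,$$

so $0<h_r\le(3/4)^r$.

Let $C_1=\max\{16,2/\gamma_0\}$. We claim that, for every $r$ and every admissible value of $F$,

$$\mathbb E\,e(X_r(F))\le C_1p.\tag{14}$$

This is clear if $r=0$ or $p>1/16$. Assume it for $r$, and let $p\le1/16$. In the fourth step, $e(U_{j+1})=(e(U_j)+\tau e(H))/(1+\tau)$, so

$$e(U_M)=\psi\,e(U_0)+(1-\psi)\,e(H).$$

Condition on the Poisson processes of the block. They determine $\psi$ and $F^+$, and they are independent of the processes used in the first and third steps. The conditional expectations of $e(U)$ and $e(U_0)$ are thus at most $C_1p$ and $C_1p^+$. By Lemma 5 and (13),

$$\mathbb E\,e(U_M)\le C_1\,\mathbb E\big[\psi p^++(1-\psi)p\big]+2p\le C_1(1-\gamma_0)p+2p\le C_1p .$$

This proves (14).

The output of $X_r(\phi)$ therefore gives $\theta^\circ$ expected mass at least $1-C_1\epsilon$, for every $r$. To cover larger $\epsilon$, first apply the map $F\mapsto F^+$, which does not involve $U$, to $\phi$. By (12), the resulting $p^+$ is arbitrarily small with positive probability; in case (a) this uses $p^+\le(z_1+z_2)/2$. Hence $X_r(\phi^+)$ gives $\theta^\circ$ expected mass at least $\mathbb E(1-C_1p^+)_+>0$.

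Let $\beta_0>0$ be the larger of these two bounds. Set $\beta(\epsilon)=(1-\epsilon)\beta_0$ and $C_0=C_1+1$, so that $\beta(\epsilon)\ge1-C_0\epsilon$. Choose $r\ge1$ with $\sqrt{h_r}\le\min\{\eta,\epsilon\beta_0/4\}$, and apply Lemma 4 to the circuit that attains $\beta_0$. In case (a) the circuit has no twins, so signals are independent. In case (b) the society is binary. Taking the smaller $\beta(\epsilon)$ and the larger $C_0$ of the two cases completes the proof. ■

## VI. Conclusions

We asked whose prior settles the questions that evidence leaves open, when agents average their posteriors with their neighbors' beliefs. We assumed a strongly connected network, positive self-confidence, and priors that give the true class probability at least $\epsilon$. With independent signals about a binary question, centrality controls social power, and the criterion of Golub and Jackson still characterizes wisdom. With a third class of states, or with correlated signals, an uninformed agent of arbitrarily small centrality can retain a fixed share of expected power, and nearly all of it when $\epsilon$ is small.

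Two questions remain open. First, for fixed $\epsilon$, Theorem 1 and Example 1 place the largest expected power of an agent with centrality at most $v$, in the binary independent case, between the orders $1/\log(1/v)$ and $1/\sqrt{\log(1/v)}$. We have not determined the exact order. Second, the societies of Theorem 2 are large and directed, and their weights and signals operate on widely separated time scales. We do not know whether the same failure can occur when $A$ is symmetric, or when all likelihoods are drawn from a fixed finite list.
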